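\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Removing location bias from least squares model averages\\ without raising Gaussian risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the location bias of a model average can be removed without raising its risk at any mean. The design is fixed and the errors are normal with known variance. Consider any list of least squares models whose span has dimension $p\ge2$ and excludes the constant, and any simplex weights computed from the fit on that span. If the average is admissible, the bias cannot be removed. Otherwise its contribution to the risk can be cut to $(p+o(1))\log B$, where $B\to\infty$ bounds the squared norm of the signal in the span. The constant $p$ is sharp, and Mallows model averaging (MMA) of two or more models always falls in the second case. For nested models we construct simplex weights and a common constant that have strictly smaller risk than MMA for every sample size, design and mean. Their location error is $(2+o(1))\log B$ when $\log p=o(\log B)$. With centered regressors, no estimator that is never worse than MMA has a smaller leading constant.

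\bigskip
\noindent{\em Keywords}: Model averaging, Mallows criterion, location bias, admissibility, dominance.
\end{abstract}

\section{Introduction}

A bias shared by all candidate models survives any choice of averaging weights. \cite{MT} single out the simplest such bias, the location bias left by omitted variables with nonzero mean, and argue that it makes linear averaging suboptimal. Their mean-shift averaging (MSA) estimator adds a common constant to the Mallows model averaging (MMA) estimator of \cite{H07}, and it beats MMA throughout their simulations. The constant must be estimated, however, and without location bias MSA can be the worse of the two. We ask whether location bias can be removed without raising the risk at \emph{any} mean, and answer the question for normal errors with known variance.

Intercepts in forecast combinations go back at least to \cite{GR}. The theory of least squares averaging has mostly compared estimated weights with the best fixed weights, either asymptotically \citep{H07,WZZ,PLY} or through minimax oracle inequalities \citep{P26}. Such comparisons carry remainder terms, so they cannot show that one rule is never worse than another.

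Exact comparisons have used simpler baselines. Under conditions on the model dimensions, Mallows averaging dominates least squares \citep{Bl,H14,ZUZ}, and stacking dominates model selection \citep{CKT}. We know of no construction that dominates MMA itself for a general nested list. The closest work is that of \cite{SS}, who dominate the positive-part James--Stein estimator by an oscillating perturbation. Work on bias protection points the other way. An estimator that does well when there is no bias must pay at moderate biases \citep{Bi,BL,AKS}.

We show that the inadmissibility of an average can finance this protection. Our first result, Theorem~\ref{general}, covers arbitrary lists and all simplex weights computed from the fit on all regressors. Whenever such an average can be improved at all, it can be improved by a margin that decays only polynomially in the signal. That margin pays for a thresholded constant, and the remaining location error is logarithmic in the margin. So, if the regressors do not span the constant, the price of being never worse is either infinite or at most logarithmic, and admissibility decides which.

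Our second result, Theorem~\ref{nested}, concerns nested models, whose number may grow with the sample size. It gives an estimator of exactly the form proposed by \cite{MT}, simplex weights plus a common constant, that strictly dominates MMA in every finite sample. For nearly centered regressors and large location bias, it equals MSA with probability tending to one. For nearly centered regressors whose number is subpolynomial in the signal strength, its worst-case location error is optimal among all rules that are never worse than MMA, including the leading constant.

Section~\ref{setup} gives the setting and defines the price. Section~\ref{shift} treats general averages. Section~\ref{finite} gives the finite sample construction.

\section{Model averaging under location bias}\label{setup}

Conditionally on all covariates, observed or omitted, let
\[
y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad \mu\in\R^n .
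\]
The mean is unrestricted, so every model may be misspecified. The variance is known, and we rescale so that $\sigma=1$.

The models are distinct subspaces with orthogonal projections $P_1,\dots,P_M$ and dimensions $k_1,\dots,k_M$. The null model is allowed. Their span $\cV$ has projection $P$ and dimension $p\ge2$. Put $x=Py$ and $\theta=P\mu$, and
\[
\cH=\Big\{W\in[0,1]^M:\sum_mw_m=1\Big\},\qquad P(W)=\sum_mw_mP_m .
\]
A \emph{model average} is an estimator $\hat\mu=P(W)y$ in which $W\in\cH$ is a measurable function of $x$. Examples are fixed weights, and selection or smoothing by AIC or BIC with the known variance. Another is MMA, which minimizes
\begin{equation}\label{crit}
C_n(W,\alpha)=\|y-P(W)y-\alpha\one\|^2+2\sum_mw_mk_m
\end{equation}
over $W\in\cH$ with $\alpha=0$. The MSA estimator is $P(W)y+\alpha\one$ at a minimizer over $\cH\times\R$.

Let $v=\one/\sqrt n$. The risk and the \emph{location error} of an estimator $\delta$ are
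\[
R(\delta,\mu)=\E\|\delta-\mu\|^2,\qquad \ell(\delta,\mu)=\E\{v^\top(\delta-\mu)\}^2=n\E(\bar\delta-\bar\mu)^2 .
\]
Thus $\ell$ is the part of the risk that an ideal constant would remove. We also write
\[
\tau=\|(I-P)v\|^2\in[0,1].
\]
Centered regressors give $\tau=1$. When $\tau>0$, let $u=(I-P)v/\sqrt\tau$, a unit vector with $u^\top v=\sqrt\tau$.

With centered regressors, MSA equals MMA plus $\bar y\one$. Its risk therefore exceeds that of MMA by $1-n\bar\mu^2$, and neither dominates the other. To measure what a uniform improvement on an average $\hat\mu$ can achieve, define its \emph{price}
\[
\Pi(B)=\inf\Big\{\sup_{\|P\mu\|^2\le B}\ell(\delta,\mu)\ :\ R(\delta,\mu)\le R(\hat\mu,\mu)\text{ for all }\mu\in\R^n\Big\}.
\]
The usual scale in regression is $B\asymp n$. If $\tau>0$, the supremum allows arbitrarily large location bias. It is infinite for $\delta=\hat\mu$, as one sees from $\mu=au$ with $a\to\infty$. It equals $1$ for MSA, which need not meet the constraint.

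Below, $c$ and $C$ are positive absolute constants that may change from line to line. Subscripts $s$ and $p$ indicate dependence on those quantities.

\section{Mean shifts that never raise the risk}\label{shift}

\subsection{Criterion}

We penalize the constant. For $s\ge1$ and $\kappa\in(0,1]$, set
\[
b(x)=\kappa\,(p+\|x\|^2)^{-s},\qquad \lambda=1+\sqrt{2\log\{1/b(x)\}} .
\]
Given any estimator $\delta$, let $\delta^+=\delta+\hat\alpha\one$, where $\hat\alpha$ minimizes
\begin{equation}\label{pen}
\|y-\delta-\alpha\one\|^2+2\lambda\sqrt n\,|\alpha| .
\end{equation}
This applies the soft thresholding of \cite{DJ} to the mean residual. Write $Z=v^\top\varepsilon\sim N(0,1)$.

\begin{lemma}\label{soft}
For every $\delta$ and $\mu$,
\begin{equation}\label{pointwise}
\|\delta^+-\mu\|^2\le\|\delta-\mu\|^2+(|Z|-\lambda)_+^2,\qquad |v^\top(\delta^+-\mu)|\le|Z|+\lambda .
\end{equation}
Moreover, $\E(|Z|-\lambda)_+^2\le C_s\,b(\theta)$, and
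\begin{equation}\label{loc}
\E(|Z|+\lambda)^2\le\Big(2+\sqrt{2s\log(2p+\|\theta\|^2)+2\log(1/\kappa)}\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $D=v^\top(y-\delta)$ and $T=\sqrt n\,\hat\alpha=\operatorname{sign}(D)(|D|-\lambda)_+$. The loss changes by
\[
T^2+2T(Z-D)=-T^2-2\lambda|T|+2TZ\le(|Z|-\lambda)_+^2 .
\]
Also $v^\top(\delta^+-\mu)=Z+T-D$ and $|T-D|\le\lambda$. This proves \eqref{pointwise}. The inequalities of Minkowski and Jensen give \eqref{loc}.

If $|Z|>\lambda$, then $t\le e^{t/2}$ yields
\[
(|Z|-\lambda)^2\le(|Z|-1)^2-(\lambda-1)^2\le e^{(|Z|-1)^2/2}\,b(x).
\]
From $\|\theta\|^2\le2\|x\|^2+2\|P\varepsilon\|^2$ we obtain
\begin{equation}\label{peetre}
b(x)\le2^s\,b(\theta)\,(1+\|P\varepsilon\|^2/p)^s .
\end{equation}
Now $\|P\varepsilon\|\le|Z|+\|P(\varepsilon-Zv)\|$. The last term is independent of $Z$, and its moment of order $2s$ is at most $C_sp^s$. The normal density times $e^{(|z|-1)^2/2}$ is proportional to $e^{-|z|}$, which has all moments. Hence $\E[e^{(|Z|-1)^2/2}b(x)]\le C_sb(\theta)$.
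\end{proof}

\subsection{Optimality}

The shift costs at most $C_sb(\theta)$. The following theorem identifies the averages that can afford it.

\begin{theorem}\label{general}
In the setting of Section~\ref{setup}, fix a list of models with $\tau>0$ and a model average $\hat\mu$.
\begin{enumerate}
\item[(i)] If $\hat\mu$ is admissible, then $\Pi(B)=\infty$ for every $B\ge0$.
\item[(ii)] If $\hat\mu$ is inadmissible, then $\Pi(B)\le(p+o(1))\log B$ as $B\to\infty$.
\item[(iii)] For every $n>p\ge2$ there is an inadmissible average of two models, with $\tau=1$, such that $\limsup_{B\to\infty}\Pi(B)/\log B=p$.
\item[(iv)] MMA is inadmissible for every list with $M\ge2$, nested or not.
\item[(v)] For MMA with $M\ge2$, if one model contains all the others, then $\Pi(B)\ge(2\tau-o(1))\log B$. For nested lists, $\Pi(B)\ge(2\tau-o(1))\log(B/p^2)$ as $B/p^2\to\infty$, uniformly in $n$ and the list.
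\end{enumerate}
\end{theorem}

Case (i) does occur. By \cite{Co}, a linear estimator is admissible exactly when its matrix is symmetric with eigenvalues in $[0,1]$, at most two of which equal one. An average with fixed weights is therefore admissible exactly when the models receiving positive weight share at most two dimensions.

The proof uses the following consequence of the complete class theorem.

\begin{theorem}[\citealp{Br}]\label{brown}
An admissible estimator of a normal mean vector under squared error loss equals, almost everywhere, a generalized Bayes rule that is real analytic on the whole sample space.
\end{theorem}

The lower bounds use a change of measure in the manner of \cite{BL}, applied under a prior for which $\hat\mu$ is nearly Bayes.

\begin{lemma}\label{lower}
Let $\tau>0$. Let $G$ be a prior on $\cV$ with finite second moment and posterior mean $\delta_G(x)$. Suppose that, when $\mu=\theta\sim G$,
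\[
\E\|\hat\mu-\delta_G\|^2\le\rho\qquad\text{and}\qquad\Pr(\|\theta\|^2>B)\le\rho .
\]
Then $\Pi(B)\ge(2\tau-o(1))\log(1/\rho)$ as $\rho\to0$, where $o(1)$ depends only on $\rho$.
\end{lemma}

\begin{proof}
Let $\delta$ be never worse than $\hat\mu$. Comparing Bayes risks gives $\E\|\delta-\delta_G\|^2\le\rho$. So the set $A=\{y:\|\delta(y)-\delta_G(Py)\|>1\}$ has probability at most $\rho$ under $G$.

Put $L=\sqrt{2\log(1/\rho)}$ and $a=L-\sqrt L$. Let $\mu_\pm=\theta\pm au$ and $y_\pm=\mu_\pm+\varepsilon$, with the same $\theta$ and $\varepsilon$ for both signs. The law of $y_\pm$ has density $\exp(\pm a\,u^\top y-a^2/2)$ with respect to that of $\theta+\varepsilon$. On $\{\pm u^\top y\le L\}$ this density is at most $e^{-L/2}/\rho$, and $y_\pm$ falls outside that set with probability at most $e^{-L/2}$. Hence $\Pr(y_\pm\in A)\le2e^{-L/2}$.

Since $Py_+=Py_-$, the two errors $v^\top\{\delta(y_\pm)-\mu_\pm\}$ differ by at least $2a\sqrt\tau-2$ when neither $y_+$ nor $y_-$ lies in $A$. Averaging their squares over the sign and over $\|\theta\|^2\le B$ gives
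\[
\sup_{\|P\mu\|^2\le B}\ell(\delta,\mu)\ge(1-4e^{-L/2}-\rho)\,(a\sqrt\tau-1)_+^2 .\qedhere
\]
\end{proof}

We now prove the five parts of Theorem~\ref{general}.

\medskip
\noindent{\it Proof of} {\bf(i):} By strict convexity of the loss, an estimator that is never worse than an admissible $\hat\mu$ equals it almost everywhere. Its worst-case location error is then infinite.

\medskip
\noindent{\it Proof of} {\bf(ii):} For estimators that are functions of $x$ with values in $\cV$, risk differences depend only on $\theta$. We combine two such estimators, one that gains on bounded sets and one that gains far away.

Let $\delta'$ dominate $\hat\mu$. The midpoint of $\delta'$ and $\hat\mu$ improves on $\hat\mu$ by at least
\[
\tfrac14\,\E\min(1,\|\delta'-\hat\mu\|^2),
\]
which is positive and continuous in $\mu$. Project the midpoint onto $\cV$ and take its conditional expectation given $x$, which is sufficient when $\mu\in\cV$. The result $\delta_1(x)$ is never worse than $\hat\mu$, and its gain is bounded away from zero on every bounded set of $\theta$.

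Next fix $s>p/2$, so that $s>1$. Let $g(x)=x(1+\|x\|^2)^{-s}$ and $\delta_2=\hat\mu+g$. Every model average shrinks, in the sense that
\begin{equation}\label{shrink}
x^\top(x-\hat\mu)=\sum_mw_m\|x-P_mx\|^2\ge0 .
\end{equation}
Apply the identity of \cite{St} to the smooth function $g$, with the divergence taken in $\cV$. This gives
\[
R(\delta_2,\mu)-R(\hat\mu,\mu)=\E\big[2g^\top(\hat\mu-x)+U(x)\big]\le\E\,U(x),\qquad U=2\operatorname{div}g+\|g\|^2 .
\]
The function $(1+\|x\|^2)^sU(x)$ is bounded and tends to $2(p-2s)<0$ as $\|x\|\to\infty$. By dominated convergence, justified by \eqref{peetre}, $(1+\|\theta\|^2)^s\,\E U(x)$ has the same limit as $\|\theta\|\to\infty$. So $\delta_2$ gains a positive multiple of $(1+\|\theta\|^2)^{-s}$ outside some ball, and loses a bounded amount inside it.

By convexity, for small $t>0$ the estimator $\delta=(1-t)\delta_1+t\delta_2$ satisfies
\[
R(\delta,\mu)\le R(\hat\mu,\mu)-\Delta\,(p+\|\theta\|^2)^{-s}\qquad\text{for all }\mu,
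\]
with some $\Delta>0$. Apply Lemma~\ref{soft} with $\kappa=\min(1,\Delta/C_s)$. Then $\delta^+$ is never worse than $\hat\mu$, and so $\Pi(B)\le(2s+o(1))\log B$. Let $s\downarrow p/2$.

\medskip
\noindent{\it Proof of} {\bf(iii):} Take the models $\{0\}$ and $\cV$, with $\cV\perp\one$. Define
\[
T_0=0,\qquad s_j=\exp(2+T_{j-1}),\qquad T_j=s_j\log s_j .
\]
On the shell $T_{j-1}\le\|x\|<T_j$, let $\hat\mu=s_j^2x/(1+s_j^2)$. This average jumps across spheres, so it is inadmissible by Theorem~\ref{brown}.

On the $j$th shell, $\hat\mu$ is the posterior mean for $G=N(0,s_j^2P)$. Under this prior,
\[
\E\|\hat\mu-\delta_G\|^2\le\E\big[\|x\|^2\,\ind\{\|x\|\notin[T_{j-1},T_j)\}\big]\le C_p(\log s_j)^{p+2}s_j^{-p},
\]
and $\Pr(\|\theta\|>T_j)\le C_ps_j^{-p}$. Lemma~\ref{lower} gives $\Pi(T_j^2)\ge(p-o(1))\log T_j^2$. Part (ii) supplies the matching upper bound.

\medskip
\noindent{\it Proof of} {\bf(iv):} The MMA fit $\hat\mu(x)$ is unique by strict convexity of the squared norm. It is continuous in $x$ because $\cH$ is compact. If it were admissible, it would be analytic by Theorem~\ref{brown}.

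Suppose that $\|x\|<1$. Moving weight $t$ from a model of nonminimal dimension to one of minimal dimension lowers the penalty in \eqref{crit} by at least $2t$. It raises the residual sum of squares by at most $2t\|x\|^2$. So only models of minimal dimension receive weight, and the penalty plays no further role. It follows that $\hat\mu(tx)=t\hat\mu(x)$ for $0<t\le1$. Differentiability at zero makes $\hat\mu$ linear on the unit ball, and analyticity makes it linear on $\cV$.

If $x$ lies in model $m$, comparison with that model in \eqref{crit} gives $\|x-\hat\mu(x)\|^2\le2k_m$, however large $x$ is. A linear $\hat\mu$ is thus the identity on every model, hence on $\cV$. By \eqref{shrink}, each $x$ in the unit ball of $\cV$ then lies in a model of minimal dimension. Finitely many proper subspaces cannot cover a ball, so all models equal $\cV$. This contradicts $M\ge2$.

\medskip
\noindent{\it Proof of} {\bf(v):} Let $P_M=P$ and $e=x-\hat\mu$. Comparison with the full model in \eqref{crit} gives $\|e\|^2\le2p(1-w_M)$. Together with \eqref{shrink}, this yields
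\begin{equation}\label{resid}
\|e\|^2\le2p,\qquad \|e\|\le\frac{2p\|x\|}{\min_{m<M}\|x-P_mx\|^2}.
\end{equation}
Choose a unit vector $z\in\cV$ at distance at least $\zeta\in(0,1]$ from each smaller model. For nested lists we can take $\zeta=1$. Let $G$ be the law of $\sqrt B\,z/2+\vartheta$, where the orthonormal coordinates of $\vartheta\in\cV$ are independent with density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$, and $a=\zeta\sqrt{B/p}/8$. Then $\|\theta\|^2\le B$.

If $\|P\varepsilon\|\le\zeta\sqrt B/8$, then $\|x\|\le\sqrt B$ and $x$ is at distance at least $\zeta\sqrt B/4$ from each smaller model. This condition fails with probability at most $64p/(\zeta^2B)$. So \eqref{resid} gives $\E\|e\|^2\le Cp^2/(\zeta^4B)$.

The vector $\delta_G-x$ is the score of the marginal density of $x$. Convolution does not increase Fisher information, so $\E\|\delta_G-x\|^2\le p\pi^2/a^2$. Lemma~\ref{lower} now applies with $\rho=Cp^2/(\zeta^4B)$. Q.E.D.

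\section{Finite sample construction}\label{finite}

The estimator in Theorem~\ref{general}(ii) starts from an unspecified improvement, need not have simplex weights, and has a bound proportional to $p$. For MMA on nested models we remove all three defects. Throughout this section the models are nested, $k_1<\dots<k_M=p$, $M\ge2$, and $\hat\mu$ is MMA.

Choose orthonormal coordinates $x_1,\dots,x_p$ so that model $m$ uses the first $k_m$. With $k_0=0$, an average multiplies the coordinates $k_{l-1}<j\le k_l$ of group $l$ by the factor $\gamma_l=w_l+\dots+w_M$. The condition $W\in\cH$ becomes $1=\gamma_1\ge\dots\ge\gamma_M\ge0$. Let $\hat\gamma$ denote the MMA factors. For $1\le l<m\le M$, put
\[
A_{l,m}=\frac1{k_m-k_l}\sum_{k_l<j\le k_m}x_j^2,\qquad \nu_m=\min_{1\le l<m}A_{l,m},\qquad \nu_1=\infty .
\]
The construction uses
\[
H=\frac1{3\sqrt p},\qquad h=c_1H^6,\qquad \epsilon=c_2h^3,\qquad \kappa=c_3p^{-12},\qquad s=1,
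\]
where $c_1,c_2,c_3$ are small absolute constants, chosen in that order.

\medskip
\noindent{\it The weights.} For each $m<M$, let $d=p-k_m$, and write $(P-P_m)y=r\omega$ with $r>0$ and $\|\omega\|=1$. Set $t=r-\sqrt d$ and
\[
q(r)=(r/\sqrt d)^{d-1}e^{-(r^2-d)/2},\qquad \beta(t)=(1-t^2/h^2)_+^2,\qquad \psi(r)=\min\{\epsilon\sqrt d,\ (d-r^2/\nu_m)_+\}.
\]
Define $g=g_-+g_0+g_+$ by
\[
g_-=-\frac{\epsilon(1+t/H)}{q(r)}\,\ind\{-H<t<0\},\qquad g_0=-\frac{2\epsilon\beta''(t)}{q(r)},\qquad g_+=\frac{\psi(r)}r\,\ind\{t>0\}.
\]
\emph{Rule $m$} starts from MMA and moves weight $g(r)/r$ from model $m$ to model $M$ on the event
\[
E_m=\{\nu_m\ge1+3H\}\cap\{A_{m,M}\le A_{l,M}\text{ for all }m<l<M\}.
\]
Its fit is $\hat\mu+\ind_{E_m}g(r)\omega$. Average the factors of the $M-1$ rules and replace any negative factor by zero. Call the resulting estimator $\tilde\mu$.

\medskip
\noindent{\it The shift.} Let $P_+$ be the projection onto the span of $\cV$ and $\one$. Let $f$ be the MSA estimator, and put $\Lambda^2=8p+8\log\{1/b(x)\}$. With $\tilde\mu^+$ obtained from \eqref{pen}, our estimator is
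\begin{equation}\label{final}
\mu^*=\begin{cases}f,&\text{if }\|P_+y-\tilde\mu\|\ge2\|P_+y-f\|+2\Lambda,\\ \tilde\mu^+,&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{nested}
In the setting of Section~\ref{setup}, the constants $c_1,c_2,c_3$ can be chosen so that the following holds for every $n$ and every nested list with $M\ge2$. The estimator $\mu^*$ equals $P(W^*)y+\alpha^*\one$ with $W^*\in\cH$, and for every $\mu\in\R^n$,
\begin{align}
R(\mu^*,\mu)&\le R(\hat\mu,\mu)-\frac{c}{p^{12}(p+\|P\mu\|^2)},\label{dom}\\
\ell(\mu^*,\mu)&\le\Big(2+\sqrt{2\log(2p+\|P\mu\|^2)+24\log p+C}\Big)^2 .\label{err}
\end{align}
Moreover, $\mu^*$ equals MSA with probability tending to one along any sequence with
\begin{equation}\label{large}
\tau\ge\frac45\qquad\text{and}\qquad\frac{\|(P_+-P)\mu\|^2}{p+\log(1+\|P\mu\|^2)}\to\infty .
\end{equation}
\end{theorem}

Combining \eqref{err} with Theorem~\ref{general}(v) gives the price of nested MMA:
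\[
\Pi(B)=(2+o(1))\log B\qquad\text{if }\tau\to1\text{ and }\log p=o(\log B).
\]
It is attained by $\mu^*$, which does not depend on $B$. If $\tau\to1$, $B\asymp n$ and $p\asymp n^{1/3}$, the number of regressors simulated by \cite{MT}, the price still has exact order $\log n$.

The margin in \eqref{dom} is tiny, and we have not evaluated or optimized the constants. The margin matters because it enters \eqref{err} only through its logarithm. For example, suppose that $\tau\to1$, $p=o(n)$, $\|\mu\|^2=O(n)$, and $\bar\mu$ stays away from zero. Then MMA has location error of order $n$, while $\mu^*$ has location error $O(\log n)$ and \eqref{large} holds.

The oscillation $g_0$ follows the idea of \cite{SS}. The added work is to obtain a polynomial margin at every mean while keeping the weights in the simplex. The switch in \eqref{final} is in the spirit of \cite{TDB}, who abandon a default only when a loss reduction is certified. We need three claims:
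\begin{description}
\item[A.] Rule $m$ improves the risk of MMA by at least $\epsilon\,\E[r^{-2}\,\ind_{E_m}\ind\{d<r^2\le d\nu_m\}]$.
\item[B.] The weights of $\tilde\mu$ lie in $\cH$, and $R(\tilde\mu,\mu)\le R(\hat\mu,\mu)-cp^{-12}/(p+\|\theta\|^2)$.
\item[C.] $R(\mu^*,\mu)\le R(\tilde\mu,\mu)+Cb(\theta)$.
\end{description}

\noindent{\it Proof of} {\bf A:} Up to terms free of $W$, the Mallows criterion is
\[
\sum_{l=2}^M(k_l-k_{l-1})A_{l-1,l}\,\big(1-\gamma_l-1/A_{l-1,l}\big)^2 .
\]
Hence $1-\hat\gamma$ is the weighted isotonic regression of $1/A_{l-1,l}$, truncated at one \citep{BD,CKT}. The last value of an isotonic regression is the largest weighted mean of a terminal segment. The regression for groups $2,\dots,m$ alone therefore ends at $1/\nu_m$. On $E_m$, the regression for groups $m+1,\dots,M$ alone ends at its overall weighted mean $d/r^2$, so it is constant. When $r^2\le d\nu_m$, these two fits join into a nondecreasing sequence, which must be the full fit. Thus
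\begin{equation}\label{iso}
\hat\gamma_m=1-1/\nu_m,\qquad\hat\gamma_{m+1}=\dots=\hat\gamma_M=(1-d/r^2)_+\qquad\text{on }E_m\cap\{r^2\le d\nu_m\}.
\end{equation}

The event $E_m$ depends only on $P_my$ and $\omega$. Condition on these, with $E_m$ holding, and put $\eta=\omega^\top\theta$. The conditional density of $r$ is proportional to $q(r)e^{\eta t}$. Since $(\sqrt d+H)^2\le d(1+3H)\le d\nu_m$, the function $g$ vanishes when $r^2>d\nu_m$. By \eqref{iso}, rule $m$ changes the loss by $2g(\varphi-\eta)+g^2$, where $\varphi(r)=(r-d/r)_+$. Define
\[
I(g)=\int g\,(\varphi-\eta)\,q\,e^{\eta t}dr,\qquad J=\int_{\sqrt d}^{\sqrt{d\nu_m}}r^{-2}q\,e^{\eta t}dr,\qquad Q=J+\int_{-H}^0e^{\eta t}dt .
\]
It suffices to show, for every $\eta\in\R$, that
\begin{equation}\label{goal}
2I(g)+\int g^2q\,e^{\eta t}dr\le-\epsilon J .
\end{equation}

For $|t|\le H$ we have $2/3\le r\le\sqrt{2p}$ and $|(\log q)'|\le3$. So $e^{-1}\le q\le e$ there, and
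\begin{equation}\label{Q}
Q\ge\frac1{2ep}\int_{-H}^He^{\eta t}dt\ge cH^3e^{H|\eta|/2}.
\end{equation}

We bound the three parts of $I(g)$ in turn. As $\varphi=0$ for $t<0$, integration by parts gives
\[
I(g_-)=\epsilon\Big(1-\frac1H\int_{-H}^0e^{\eta t}dt\Big).
\]
Next, $1-1/\nu_m\ge3H/2\ge\epsilon$, so $g_+$ starts from the value $\epsilon$ at $t=0$. Integrating by parts and using $(\log q)'+\varphi=-1/r$ for $t>0$, we get
\[
I(g_+)=\epsilon+\int_{\sqrt d}^{\sqrt{d\nu_m}}\Big(\frac{\psi'}r-\frac{2\psi}{r^2}\Big)q\,e^{\eta t}dr\le\epsilon(1-2J).
\]
The inequality holds because the bracket equals $-2\epsilon\sqrt d/r^2$ on the constant branch of $\psi$, and $-2d/r^2$ on the other.

For $g_0$, let $F(t)=\{\varphi(\sqrt d+t)-\eta\}e^{\eta t}$. This function is continuous, and its derivative jumps by $2$ at zero. For $0<|t|\le h$, each of $|\varphi|$, $|\varphi'|$ and $|\varphi''|$ is at most $2$, so $|F''|\le C(1+|\eta|)^3e^{h|\eta|}$. Both $\beta$ and $\beta'$ vanish at $\pm h$, and $\beta(0)=1$. Two integrations by parts give
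\[
I(g_0)=-2\epsilon\Big(2+\int\beta F''dt\Big)\le\epsilon\big\{-4+C_0h(1+|\eta|)^3e^{h|\eta|}\big\},
\]
with an absolute constant $C_0\ge1$. If $h\le H/4$, then \eqref{Q} yields
\[
(1+|\eta|)^3e^{h|\eta|}\le CH^{-3}e^{H|\eta|/2}\le CH^{-6}Q .
\]
Choose $c_1$ so that $h\le H/4$ and
\begin{equation}\label{h}
C_0h(1+|\eta|)^3e^{h|\eta|}\le Q .
\end{equation}
Adding the three bounds and using $1/H\ge2$ gives $I(g)\le-\epsilon(2+Q)$.

For the quadratic term, \eqref{h} gives $e^{h|\eta|}\le1+h|\eta|e^{h|\eta|}\le1+Q$. Since $|\beta''|\le8/h^2$ and $g_+^2\le\epsilon^2d/r^2$,
\[
\int g^2q\,e^{\eta t}dr\le C\epsilon^2\big(Q+dJ+h^{-3}e^{h|\eta|}\big)\le C\epsilon^2h^{-3}(1+Q).
\]
For small $c_2$ this is at most $\epsilon(1+Q)$. As $Q\ge J$, \eqref{goal} follows.

\medskip
\noindent{\it Proof of} {\bf B:} We first check that the factors of rule $m$ are nonincreasing. By \eqref{iso}, the only condition to verify is $\hat\gamma_{m+1}+g/r\le\hat\gamma_m$, on $E_m$ and where $g\ne0$. For $t>h$,
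\[
g/r=\psi/r^2\le d/r^2-1/\nu_m=\hat\gamma_m-\hat\gamma_{m+1}.
\]
For $-H<t\le h$, we have $\hat\gamma_{m+1}\le2h$ and $\hat\gamma_m\ge3H/2\ge3h$. Also $|g|/r\le C\epsilon h^{-2}\le h$ for small $c_2$, so the condition holds again. The averaged factors are thus nonincreasing and start at one, and their positive parts define weights in $\cH$.

Taking positive parts does not raise the risk. Indeed, all factors are functions of $(x_1^2,\dots,x_p^2)$. Replacing a factor $\gamma<0$ by zero lowers the loss in coordinate $j$ by $\gamma^2x_j^2-2\gamma\theta_jx_j$. Given the squares, $\theta_jx_j$ has conditional mean $\theta_j|x_j|\tanh(\theta_j|x_j|)\ge0$.

We now add the gains from {\bf A}. On the event $\Omega=\{\nu_M\ge1+3H\}$, let $m$ minimize $A_{m,M}$. For $l<m$, $A_{l,M}$ is a strict convex combination of $A_{l,m}$ and $A_{m,M}$, so $A_{l,m}\ge A_{m,M}$. Therefore $\nu_m\ge r^2/d\ge1+3H$, and both indicators in {\bf A} equal one for this $m$. Convexity and the Cauchy--Schwarz inequality give
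\[
R(\hat\mu,\mu)-R(\tilde\mu,\mu)\ge\frac\epsilon{M-1}\,\E\frac{\ind_\Omega}{\|x\|^2}\ge\frac{\epsilon\,\Pr(\Omega)^2}{p\,(p+\|\theta\|^2)} .
\]

It remains to bound $\Pr(\Omega)$. The event is increasing in the independent variables $x_j^2$, each of which is stochastically at least $\chi^2_1$. So we may take $\theta=0$. Let $k=p-k_1$, and consider the $k$ variables $x_j^2-1-p^{-1/2}$ for $j=p,p-1,\dots,k_1+1$. If all their partial sums are nonnegative, then $\Omega$ holds. Whenever their total is nonnegative, the cyclic rotation that starts just after the smallest partial sum has this property, as in \cite{Sp}. By exchangeability and the central limit theorem,
\[
\Pr(\Omega)\ge k^{-1}\Pr(\chi_k^2\ge k+\sqrt k)\ge c/p .
\]
Since $\epsilon$ is a constant multiple of $p^{-9}$, {\bf B} follows.

\medskip
\noindent{\it Proof of} {\bf C:} Let $N=\|P_+\varepsilon\|$ and $D=\|P_+y-f\|$. In the first case of \eqref{final},
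\[
\|f-P_+\mu\|\le D+N,\qquad\|\tilde\mu-P_+\mu\|\ge2D+2\Lambda-N .
\]
Both estimates lie in the range of $P_+$. So $f$ has the larger loss only if $2N>D+2\Lambda$, and the excess is then at most $9N^2$. In the second case \eqref{pointwise} applies. Hence
\[
\|\mu^*-\mu\|^2-\|\tilde\mu-\mu\|^2\le(|Z|-\lambda)_+^2+9N^2\,\ind\{N>\Lambda\}.
\]
Lemma~\ref{soft} bounds the mean of the first term by $Cb(\theta)$. For the second,
\[
N^2\,\ind\{N>\Lambda\}\le8e^{N^2/4-\Lambda^2/8}=8e^{-p}e^{N^2/4}b(x).
\]
The variable $N^2$ is chi-squared with at most $p+1$ degrees of freedom, so $\E[e^{N^2/4}(1+N^2/p)]\le4\cdot2^{(p+1)/2}$. With \eqref{peetre} and $\|P\varepsilon\|\le N$, this proves {\bf C}.

\medskip
\noindent{\it Proof of Theorem~\ref{nested}:} The form of $\mu^*$ follows from {\bf B}. For small $c_3$, {\bf B} and {\bf C} give \eqref{dom}. The residuals of MSA sum to zero, so $v^\top(f-\mu)=Z$. Thus $|v^\top(\mu^*-\mu)|\le|Z|+\lambda$ in both cases of \eqref{final}, and \eqref{loc} gives \eqref{err}.

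Finally, assume \eqref{large} and let $S=|u^\top y|=\|(P_+-P)y\|$. Then $\|P_+y-\tilde\mu\|\ge S$. Comparing MSA in \eqref{crit} with the full model and its best constant gives
\[
\|P_+y-f\|^2\le(1-\tau)S^2+2p .
\]
So $\mu^*=f$ as soon as $(1-2/\sqrt5)S\ge2\sqrt{2p}+2\Lambda$. Now $S\ge\|(P_+-P)\mu\|-|u^\top\varepsilon|$, and $\E\Lambda^2\le C\{p+\log(1+\|\theta\|^2)\}$. By \eqref{large}, that event has probability tending to one. Q.E.D.

\begin{thebibliography}{99}

\bibitem[Armstrong et al.(2023)]{AKS}
Armstrong, T.~B., Kline, P., Sun, L., 2023. Adapting to misspecification. arXiv:2305.14265.

\bibitem[Beran and D\"umbgen(1998)]{BD}
Beran, R., D\"umbgen, L., 1998. Modulation of estimators and confidence sets. Annals of Statistics 26, 1826--1856.

\bibitem[Bickel(1983)]{Bi}
Bickel, P.~J., 1983. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In: Recent Advances in Statistics. Academic Press, pp. 511--528.

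\bibitem[Blaker(1999)]{Bl}
Blaker, H., 1999. On adaptive combination of regression estimators. Annals of the Institute of Statistical Mathematics 51, 679--689.

\bibitem[Brown(1971)]{Br}
Brown, L.~D., 1971. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Annals of Mathematical Statistics 42, 855--903.

\bibitem[Brown and Low(1996)]{BL}
Brown, L.~D., Low, M.~G., 1996. A constrained risk inequality with applications to nonparametric functional estimation. Annals of Statistics 24, 2524--2535.

\bibitem[Chen et al.(2023)]{CKT}
Chen, X., Klusowski, J., Tan, Y.~S., 2023. Error reduction from stacked regressions. arXiv:2309.09880.

\bibitem[Cohen(1966)]{Co}
Cohen, A., 1966. All admissible linear estimates of the mean vector. Annals of Mathematical Statistics 37, 458--463.

\bibitem[Donoho and Johnstone(1994)]{DJ}
Donoho, D.~L., Johnstone, I.~M., 1994. Ideal spatial adaptation by wavelet shrinkage. Biometrika 81, 425--455.

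\bibitem[Granger and Ramanathan(1984)]{GR}
Granger, C.~W.~J., Ramanathan, R., 1984. Improved methods of combining forecasts. Journal of Forecasting 3, 197--204.

\bibitem[Hansen(2007)]{H07}
Hansen, B.~E., 2007. Least squares model averaging. Econometrica 75, 1175--1189.

\bibitem[Hansen(2014)]{H14}
Hansen, B.~E., 2014. Model averaging, asymptotic risk, and regressor groups. Quantitative Economics 5, 495--530.

\bibitem[McAlinn and Takanashi(2019)]{MT}
McAlinn, K., Takanashi, K., 2019. Mean-shift least squares model averaging. arXiv:1912.01194.

\bibitem[Peng(2026)]{P26}
Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

\bibitem[Peng et al.(2025)]{PLY}
Peng, J., Li, Y., Yang, Y., 2025. On optimality of Mallows model averaging. Journal of the American Statistical Association; arXiv:2309.13239.

\bibitem[Shao and Strawderman(1994)]{SS}
Shao, P.~Y.-S., Strawderman, W.~E., 1994. Improving on the James--Stein positive-part estimator. Annals of Statistics 22, 1517--1538.

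\bibitem[Spitzer(1956)]{Sp}
Spitzer, F., 1956. A combinatorial lemma and its application to probability theory. Transactions of the American Mathematical Society 82, 323--339.

\bibitem[Stein(1981)]{St}
Stein, C.~M., 1981. Estimation of the mean of a multivariate normal distribution. Annals of Statistics 9, 1135--1151.

\bibitem[Trippe et al.(2021)]{TDB}
Trippe, B.~L., Deshpande, S.~K., Broderick, T., 2021. Confidently comparing estimates with the c-value. arXiv:2102.09705.

\bibitem[Wan et al.(2010)]{WZZ}
Wan, A.~T.~K., Zhang, X., Zou, G., 2010. Least squares model averaging by Mallows criterion. Journal of Econometrics 156, 277--283.

\bibitem[Zhang et al.(2016)]{ZUZ}
Zhang, X., Ullah, A., Zhao, S., 2016. On the dominance of Mallows model averaging estimator over ordinary least squares estimator. Economics Letters 142, 69--73.

\end{thebibliography}
\end{document}
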